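# The Limits of Tractable Deduction in Allen's Algebra with Metric Starting Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Drakengren and Jonsson found eight maximal subalgebras of Allen's interval algebra in which satisfiability is polynomial, even with Horn disjunctive linear relations (Horn DLRs) on starting or ending points. We show that this tractability does not extend to deduction. In each of the seventeen maximal tractable subalgebras other than ORD-Horn, a single constraint with any label from outside the algebra makes satisfiability NP-complete. Entailment is therefore coNP-complete, even without metric information. We then classify deduction for every subclass of Allen's algebra when Horn DLRs on starting points are allowed. It is polynomial within ORD-Horn and within two new classes, of 652 and 128 relations, and coNP-complete otherwise.

## 1. Introduction

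A temporal reasoner is expected to detect inconsistency, and also to report what its information implies. In Allen's interval algebra (Allen, 1983) the two tasks are polynomially equivalent (Vilain et al., 1989; Golumbic and Shamir, 1993): a basic relation is possible exactly when the network stays satisfiable after it is added. The same argument works in any subclass containing the basic relations, such as the tractable ORD-Horn algebra (Nebel and Bürckert, 1995).

Drakengren and Jonsson (1996, 1997) obtained larger tractable algebras by giving up some basic relations. The eight algebras of their second paper also admit metric constraints on starting or ending points. Krokhin et al. (2003) proved that there are exactly eighteen maximal tractable subalgebras. Later classifications cover lengths (Krokhin et al., 2004) and higher-arity extensions of the basic relations (Bodirsky et al., 2024). These results concern satisfiability. Seventeen of the eighteen algebras lack some basic relation, and to our knowledge the complexity of deduction in them has not been determined.

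The closest work on this question is by Jonsson et al. (2024). They study tractable constraint languages with a few *alien* constraints added, and relate these to implication problems. They show that one alien constraint can cause hardness. Their classifications, for finite domains and equality languages, do not cover interval relations.

This paper has two main results. First, none of the seventeen algebras tolerates even one alien constraint, whatever its label. Drakengren and Jonsson (1997, Proposition 6.6) proved hardness when arbitrarily many equations u⁺ = v⁻ are allowed; for their algebras, one equation is enough. Second, we determine exactly where deduction is tractable in their metric framework. Unless P = NP, there are three maximal classes. For example, with Horn DLRs on starting points, deduction is hard for the relation "disjoint" and for the relation "strictly nested", but polynomial for their disjunction.

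Sections 2 and 3 give the background, and Section 4 proves the first result. Section 5 introduces the new classes and an algorithm, which is verified in Section 6. Section 7 completes the classification, and Sections 8 and 9 contain discussion and conclusions.

## 2. Allen's Algebra and Its Tractable Subclasses

An interval u is a pair of reals u⁻ < u⁺. Table 1 arranges the thirteen basic relations by the order of the endpoints.

| | u⁺ < v⁺ | u⁺ = v⁺ | u⁺ > v⁺ |
|---|---|---|---|
| u⁻ < v⁻ | ≺, m, o | f˘ | d˘ |
| u⁻ = v⁻ | s | ≡ | s˘ |
| u⁻ > v⁻ | d | f | ≻, m˘, o˘ |

Table 1: The basic relations from u to v. In the first cell, ≺, m and o mean u⁺ < v⁻, u⁺ = v⁻ and u⁺ > v⁻, respectively. The sign ˘ denotes converse, and ≻ is the converse of ≺.

A *relation* is a set of basic relations, read as a disjunction and written like (≺ m). The set of all relations is 𝒜. The three rows of the table form the relations $\sigma_<$, $\sigma_=$ and $\sigma_>$, and its last column forms $\eta_>$. We put

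λ(r) = r ∩ (o f˘ d˘).

This is what u r v permits when v starts strictly inside u.

A *network* over ℐ ⊆ 𝒜 has a set V of interval variables and a set E of arcs ⟨u, r, v⟩ with r ∈ ℐ. A *model* assigns intervals to the variables so that all arcs hold. We regard ⟨v, r˘, u⟩ as present whenever ⟨u, r, v⟩ is, and so assume that ℐ is closed under converse.

**Definition 2.1 (ORD-Horn)**
The class ℋ consists of the relations definable by conjunctions of endpoint clauses, each having any number of literals with ≠ and at most one literal with ≤ or =. □

**Definition 2.2 (Rule)**
Let ρ be a relation and γ a basic relation. A relation r *obeys the rule* ρ ⇒ γ iff each of r and r˘ contains γ whenever it intersects ρ. □

**Proposition 2.3** If P ≠ NP, the maximal subclasses with polynomial satisfiability are ℋ and seventeen further algebras. Each of these consists of all relations obeying certain rules:

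- S(b), for b ∈ {≻, d, o˘}, has the rule $\sigma_<$ ⇒ b˘.
- S\* has the rules $\sigma_<$ ⇒ f˘ and $\sigma_=$ ⇒ ≡.
- Each of A₁, …, A₄ has one rule ρ ⇒ γ. Here γ ∈ {s, s˘}, and ρ consists of one member of each of the five converse pairs outside $\sigma_=$.
- Eight more algebras arise from these by reversing time.
- $A_\equiv$ has the rule ⊤ ⇒ ≡, where ⊤ is the full relation.

**Proof:** See Krokhin et al. (2003). □

The algebras S(b) and S\*, with their mirror images, are the eight algebras of Drakengren and Jonsson (1997).

We shall need a test for membership in ℋ. It is a form of the characterisation of ℋ by preconvexity (Ligozat, 1996).

**Lemma 2.4** All subsets of (≺ m) and of (≻ m˘) belong to ℋ. So does every r such that each r′ ∈ {r, r˘} intersecting $\eta_>$ satisfies both of the following:

1. if r′ intersects $\sigma_<$, then d˘ ∈ r′;
2. if r′ intersects $\sigma_>$, then o˘ ∈ r′.

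**Proof:** We exclude each missing basic relation by a clause that u r v implies. By symmetry, it suffices to treat one member of each converse pair. The clauses

v⁻ ≤ u⁺,  u⁺ ≠ v⁻,  (u⁻ ≠ v⁻ ∨ v⁺ ≤ u⁺),  (u⁺ ≠ v⁺ ∨ u⁻ ≤ v⁻),  (u⁻ ≠ v⁻ ∨ u⁺ ≠ v⁺)

exclude exactly ≺, m, s, f and ≡, respectively. If d˘ is missing, the hypothesis gives one of the clauses u⁺ ≤ v⁺ and v⁻ ≤ u⁻. If o˘ is missing, it gives one of u⁺ ≤ v⁺ and u⁻ ≤ v⁻. Subsets of (≺ m) are defined by u⁺ ≤ v⁻ together with some of the first two clauses. □

## 3. Deduction with Qualitative and Metric Time

**Definition 3.1 (Horn DLR, Metric network)**
A *Horn DLR* is a disjunction of linear relations with rational coefficients in which all disjuncts, with at most one exception, are disequations. A *metric network* ⟨V, E, H⟩ is a network together with a finite set H of Horn DLRs over its starting points. Its models must also satisfy H. □

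Note that a linear relation implied by a conjunction of linear equations is a Horn DLR.

**Proposition 3.2** Satisfiability is polynomial for finite sets of Horn DLRs, and for metric networks over S(≻).

**Proof:** See Jonsson and Bäckström (1996) or Koubarakis (1996) for the first claim, and Drakengren and Jonsson (1997) for the second. □

**Definition 3.3 (FEAS(ℐ), Mₛ-FEAS(ℐ))**
An instance of FEAS(ℐ) is a network over ℐ and a *query* x q y, where x, y ∈ V and q is any basic relation. The question is whether some model satisfies x q y. The problem Mₛ-FEAS(ℐ) is the same for metric networks. □

Both problems are in NP: guess the order of the endpoints, check the arcs and the query, and test that order together with H.

A network *entails* x r y iff no basic relation outside r is feasible, and the *minimal label* of x and y is the set of feasible basic relations. Thus polynomial feasibility gives polynomial entailment and minimal labels. If feasibility is NP-complete, entailment is coNP-complete.

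**Proposition 3.4** Mₛ-FEAS(ℋ) is polynomial.

**Proof:** The arcs, the query and the conditions v⁻ < v⁺ translate into Horn DLRs. □

## 4. Algebras with Intractable Deduction

This section uses no metric constraints. Two reductions cover all seventeen algebras.

The first starts from monotone 3SAT, where each clause has three literals, not necessarily distinct, that are all positive or all negative. This problem is NP-complete (Gold, 1978).

**Definition 4.1 (The network N(γ, φ))**
Let γ ∈ {o, f˘, d˘}, and let φ be a monotone formula. The network has two terminals g and h. Index the literal occurrences of each clause by i modulo 3, and give each occurrence two variables uᵢ and vᵢ. The arcs are:

- uᵢ ((γ) ∪ $\sigma_=$ ∪ $\sigma_>$) vᵢ and uᵢ₊₁ $\sigma_<$ vᵢ, within each clause;
- g γ uᵢ for each negative occurrence, and vᵢ γ h for each positive occurrence;
- v γ u′ whenever (u, v) is a negative and (u′, v′) a positive occurrence of the same propositional variable. □

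**Lemma 4.2**

(a) If N(γ, φ) has a model in which g⁺ and h⁺ are not ordered as g γ h would require, then φ is satisfiable.

(b) If φ is satisfiable, every placement of g and h with g⁻ < h⁻ extends to a model. The other intervals can be made to start between g⁻ and h⁻, and to end arbitrarily close to g⁺ or h⁺.

**Proof:** (a) Call an occurrence *active* if uᵢ γ vᵢ holds. In any clause, the least uᵢ⁻ satisfies uᵢ⁻ ≤ uᵢ₊₁⁻ < vᵢ⁻, so that occurrence is active. Two complementary active occurrences would give a chain

g γ u γ v γ u′ γ v′ γ h.

By transitivity, g⁺ and h⁺ would then be ordered as γ requires. Hence all active literals can be made true together.

(b) Choose one true occurrence in each clause. Place all the new starting points in (g⁻, min(g⁺, h⁻)), pairwise distinct, with negative clauses before positive ones. In a clause with chosen index i, use the order

uᵢ⁻ < vᵢ₊₂⁻ < uᵢ₊₂⁻ < vᵢ₊₁⁻ < uᵢ₊₁⁻ < vᵢ⁻.

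It remains to realise γ on the arcs labelled (γ) and on the chosen pairs (uᵢ, vᵢ). All of these run forwards in the order of starting points. In the undirected graph they form, a simple path from g to h would use a chosen negative and a chosen positive occurrence of one variable. So h lies outside the component of g.

Let the component of g end close to g⁺, and let all other intervals end close to h⁺. Within each of these two groups, take the ending points increasing, equal or decreasing along the order of starting points, according as γ is o, f˘ or d˘. Within a group, all starting points precede all ending points, so every forward pair is in relation γ. □

The second reduction starts from Betweenness, which is NP-complete (Opatrny, 1979). Given triples (i, j, k), it asks for a linear order placing j strictly between i and k in every triple.

**Lemma 4.3** Let ℐ contain every superset of $\sigma_=$, and fix a basic relation q ∉ $\sigma_=$. Then FEAS(ℐ) is NP-hard for queries x q y.

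**Proof:** We may assume q ∈ $\sigma_<$. Write [γ] for (γ) ∪ $\sigma_=$. For each element i, introduce variables with arcs uᵢ $\sigma_=$ x, vᵢ $\sigma_=$ y and uᵢ [f˘] vᵢ. For each triple (i, j, k), introduce a variable w with arcs

uᵢ [o] w,  uⱼ [f˘] w,  uₖ [d˘] w,  w [o] vᵢ,  w [f˘] vⱼ,  w [d˘] vₖ.

In a model of the query, x⁻ < y⁻, so uᵢ and vᵢ have a common ending point eᵢ. If w⁻ ≠ x⁻, the first three arcs give eᵢ < eⱼ < eₖ. Otherwise w⁻ ≠ y⁻, and the last three give eₖ < eⱼ < eᵢ. Breaking ties arbitrarily yields a solution.

Conversely, place x and y with x q y, and choose numbers eᵢ > y⁻ in the order of a solution. Put uᵢ = [x⁻, eᵢ] and vᵢ = [y⁻, eᵢ]. Put w = [y⁻, eⱼ] if eᵢ < eₖ, and w = [x⁻, eⱼ] otherwise. □

**Theorem 4.4** Let ℐ be one of the seventeen algebras of Proposition 2.3, and let r be any relation outside ℐ. Satisfiability is NP-complete for networks over ℐ with one additional arc labelled r.

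**Proof:** Membership in NP is clear, and mirror images follow by symmetry.

The relation r violates some rule ρ ⇒ γ of ℐ. After reversing the arc if necessary, r contains some q ∈ ρ but not γ. The rules show that (γ q) ∈ ℐ and (q) ∉ ℐ. The two arcs x r y and x (γ q) y together say x q y. It therefore suffices to prove hardness for each query relation q with (q) ∉ ℐ, up to converse.

For A₁, …, A₄, this is Lemma 4.3. For $A_\equiv$, use that lemma, or its mirror image when q ∈ {s, s˘}.

For the remaining algebras we use Lemma 4.2. The labels of N(γ, φ) lie in S(d), S(o˘) and S\* when γ is d˘, o and f˘, respectively.

- For S(d), we have q ∈ {≺, m, o, f˘}. Take N(d˘, φ) with g = x and h = y.
- For S(o˘), take N(o, φ). If q ∈ {f˘, d˘}, put g = x and h = y. If q ∈ {≺, m}, add g o y and h o x, so that g⁺ > y⁻ ≥ x⁺ > h⁺.
- For S\*, the query implies x⁺ ≠ y⁺. Take N(f˘, φ), and add g f˘ x and h f˘ y.

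In each case the query forces the hypothesis of part (a), and it allows g⁻ < h⁻ as in part (b).

For S(≻), we have q ∈ {m, o, f˘, d˘}, so x⁻ < y⁻ ≤ x⁺. Take N(d˘, φ) with the extra arc g o h, and add ≺ and ≻ to every label. For each variable w of this network, add x (≺ o) w and w $\sigma_<$ y. All labels now lie in S(≻).

Under the query, every such w satisfies w⁻ < x⁺ < w⁺. The added alternatives ≺ and ≻ are thus never used, and part (a) applies. Conversely, place g o h with both starting points in (x⁻, y⁻) and both ending points beyond x⁺, and apply part (b). □

**Corollary 4.5** In each of the seventeen algebras, it is NP-complete to decide whether x⁺ = y⁻ is possible, and entailment is coNP-complete. Unless P = NP, ℋ is the only maximal tractable subalgebra whose minimal labels can be computed in polynomial time.

**Proof:** None of the seventeen contains (m). Apply Theorem 4.4 and Proposition 3.4. □

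## 5. Subclasses with Tractable Deduction

We now turn to the positive results.

**Definition 5.1 (The subclass 𝒟)**

𝒟 = (S(≻) ∩ S(d)) ∪ {(≺), (≺ m), (≻), (≻ m˘)}. □

**Definition 5.2 (The subclass ℱ)**
The class ℱ consists of the relations r that contain both or neither of s and s˘ and have one of the following forms, together with their converses:

- (F1) (≺) ⊆ r ⊆ (≺ m);
- (F2) (≺ f˘) ⊆ r ⊆ (≺ m f˘ ≡);
- (F3) (≺ d˘) ⊆ r ⊆ (≺ m o d˘ s s˘);
- (F4) r obeys $\sigma_<$ ⇒ ≺, $\sigma_<$ ⇒ f˘ and $\sigma_<$ ⇒ d˘. □

Both classes are contained in S(≻).

**Proposition 5.3** The classes 𝒟 and ℱ have 652 and 128 members, respectively. None of ℋ, 𝒟 and ℱ contains another.

**Proof:** The counts are 9·8·9 + 4 and 4 + 8 + 16 + 100. The relation (o) lies only in ℋ, while (s) ∈ 𝒟 − ℱ and (≺ f˘) ∈ ℱ − 𝒟.

Finally, (≺ d˘) ∈ 𝒟 ∩ ℱ holds between [0, e] and [1, 2] iff e < 1 or e > 2. A set defined by Horn DLRs omits only finitely many points of a segment joining two of its members (Drakengren and Jonsson, 1997, Lemma 5.8). So (≺ d˘) ∉ ℋ. □

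Drakengren and Jonsson satisfy networks over S(≻) by making every interval very short. A query can prevent this, because x may have to reach y, and x can force other intervals to be long as well. Our algorithm keeps track of these intervals and shortens the rest.

For r ∈ 𝒟 ∪ ℱ, obtain $\hat r$ from r by adding o if λ(r) ≠ ∅, and adding o˘ if λ(r˘) ≠ ∅. Then $\hat r$ ∈ ℋ by Lemma 2.4. Indeed, (F1) is unchanged, (F2) gives a subset of (≺ m o f˘ ≡) containing o, and a member of S(≻) ∩ S(d) gives a relation obeying both $\sigma_<$ ⇒ o and $\sigma_<$ ⇒ d˘. The relations r and $\hat r$ intersect the same rows of Table 1 and agree on $\sigma_=$.

Fix a metric network over 𝒟 or over ℱ, and a query x q y with q ∈ {m, o, f˘, d˘}. Write t for y⁻.

**Definition 5.4 (Relaxed model, Pulling, Early)**
A *relaxed model* satisfies H, the query, and u $\hat r$ v for every arc ⟨u, r, v⟩.

In a relaxed model, u *pulls* v iff there is an arc ⟨u, r, v⟩ such that either u⁻ = v⁻ and s˘ ∉ r, or r has the form (F2). Let X be the set of variables reachable from x by zero or more pulling steps. Define Y likewise from y if q ≠ m, and put Y = ∅ if q = m.

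A variable v is *early* if v⁻ < t in the case q = m, and if v⁻ ≤ t in the case q ≠ m. Otherwise it is *late*. □

Equivalently, v is early iff v⁻ ≤ t and v⁻ < x⁺. Neither endpoint decreases along a pulling step. Thus members of X end at or after x⁺, and members of Y start at or after t.

**Definition 5.5 (Admissible)**
A relaxed model is *admissible* iff the following conditions hold for all u ∈ X and all arcs ⟨u, r, v⟩. For 𝒟 there is one condition:

- (C0) if v ∈ Y and o ∉ r, then v⁺ ≤ u⁺.

For ℱ there are four, the last of which involves no arc:

- (C1) if q ∉ r, v⁻ = t, and either q = m or v ∈ Y, then u⁻ ≥ t;
- (C2) if v ∈ X, r intersects $\sigma_<$ and f˘ ∉ r, then v is late;
- (C3) if v ∈ X, u⁻ = v⁻ and ≡ ∉ r, then v is late;
- (C4) if q ≠ m and u⁻ = t, then u⁺ = x⁺. □

**Algorithm 5.6** (Mₛ-FEAS(𝒟), Mₛ-FEAS(ℱ))

**input** A metric network and a query x q y

1. **if** (q) ∈ S(≻), add the query as an arc and **return** the answer given by Proposition 3.2
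2. **if** q ∉ $\sigma_<$, exchange x and y and replace q by q˘
3. construct the set H′ of Horn DLRs of Lemma 6.1
4. **accept** iff H′ is satisfiable □

## 6. Correctness of the Algorithm

After line 2 we have q ∈ {m, o, f˘, d˘}, as assumed above.

**Lemma 6.1** One can construct in polynomial time a set H′ of Horn DLRs that is satisfiable iff an admissible relaxed model exists.

**Proof:** Since every $\hat r$ lies in ℋ, relaxed models are described by Horn DLRs. Introduce a real variable ξ(v) for each v, and require ξ(x) = 0. For each arc ⟨u, r, v⟩ with s˘ ∉ r, add

ξ(u) = 0 ∧ u⁻ = v⁻ → ξ(v) = 0.

Omit the second premise if r has the form (F2). Treat Y in the same way with variables ζ(v), requiring ζ(y) = 0 only when q ≠ m.

Now write the conditions of Definition 5.5 with ξ(v) = 0 for v ∈ X and ζ(v) = 0 for v ∈ Y. Each has equations as premises and one linear relation as conclusion, so each is a Horn DLR.

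In any solution, ξ vanishes on X and ζ vanishes on Y. Membership in X and Y occurs only in premises, so the solution is admissible. Conversely, an admissible relaxed model extends to a solution: let ξ be 0 on X and 1 elsewhere, and similarly for ζ. □

**Lemma 6.2** Consider a relaxed model of a network over ℱ.

(a) Every v ∈ Y with v⁻ = t coincides with y.

(b) If the original arcs hold, every early member of X ends at x⁺.

**Proof:** Suppose that u pulls v and u⁻ = v⁻. The label lacks s˘ and hence s, so u ≡ v. This proves (a).

For (b), all variables on a pulling path to an early variable are early. Suppose that u⁺ = x⁺ and that u pulls an early v with u⁻ < v⁻. The label has the form (F2) and v⁻ < u⁺, so u f˘ v. Induction along the path gives the claim. □

**Lemma 6.3** Every model of the network and the query is an admissible relaxed model.

**Proof:** Over 𝒟, no label has the form (F2), so pulling preserves starting points. For u ∈ X and v ∈ Y we thus have u⁻ = x⁻ < t = v⁻ < x⁺ ≤ u⁺. This gives (C0).

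Over ℱ we use Lemma 6.2. Condition (C4) is immediate. If (C1) failed, u would start before t and end at x⁺, giving u q v. If (C3) failed, we would have u ≡ v. In (C2), the label has the form (F1) or (F3), so u⁻ ≤ v⁻ and u⁺ ≠ v⁺. If v were early, u would be early too, and both would end at x⁺. □

**Lemma 6.4** If an admissible relaxed model M exists, the query is feasible.

**Proof:** Compute X and Y in M, and let K be the set of early members of X ∪ Y. These sets stay fixed throughout, as do all starting points. In particular, H remains satisfied.

Over ℱ, first move the ending point of every early member of X to x⁺. By (C4), this changes only intervals starting before t, and it changes neither x nor y. Over 𝒟, make no change. In both cases every u ∈ K has u⁻ ≤ t ≤ u⁺.

We claim that every arc ⟨u, r, v⟩ with u ∈ K and u⁻ ≤ v⁻ ≤ t now has these properties:

1. if v ∈ K, then u r v holds;
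2. if v ∉ K and u⁻ = v⁻, then s˘ ∈ r;
3. if v ∉ K and u⁻ < v⁻, then d˘ ∈ r when v⁻ < u⁺, and m ∈ r when v⁻ = u⁺.

Property 2 holds because otherwise u pulls the early variable v.

Consider 𝒟. Property 1 could fail only if u o v and o ∉ r. Then u ∈ X and v ∈ Y, contrary to (C0). For property 3, use u $\hat r$ v. If v⁻ = u⁺, then m ∈ r. If v⁻ < u⁺, then λ(r) ≠ ∅, which in 𝒟 implies d˘ ∈ r.

Consider ℱ. If u⁻ = t, then u and v are unchanged and start together, so property 1 holds and property 3 is vacuous. Otherwise u ∈ X and u⁺ = x⁺, and there are four cases.

- If v ∈ K ∩ X, the two intervals end together, and (C2) or (C3) gives u r v.
- If v ∈ K − X, then v coincides with y by Lemma 6.2(a). So u q v, and q ∈ r by (C1).
- If v ∉ K and v⁻ = u⁺, then q = m and v⁻ = t. So m ∈ r by (C1).
- If v ∉ K and u⁻ < v⁻ < u⁺, then v is early, so v ∉ X and r does not have the form (F2). In M, the interval u ended at or after x⁺, so λ(r) ≠ ∅. Hence d˘ ∈ r.

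This proves the claim.

Choose ε > 0 so that no interval starts in (t, t + ε]. Apply to the ending points of K a strictly increasing map from [t, ∞) into [t, t + ε) that fixes t. This preserves all comparisons among these ending points and the starting points up to t.

Next choose δ > 0 below every positive difference among the starting points and the new ending points of K. Fix a strictly increasing ψ: ℝ → (0, 1), and for v ∉ K put

v⁺ = v⁻ + δ·ψ(M(v⁺)).

We check an arc ⟨u, r, v⟩ with u⁻ ≤ v⁻. Suppose first that u⁻ = v⁻. If neither variable is in K, their ending points are ordered as in M, and the arc holds. Otherwise property 1 or 2 applies to the arc or its reverse.

Suppose now that u⁻ < v⁻. Then r intersects $\sigma_<$, so ≺ ∈ r. If u ∉ K or v⁻ > t, we have u ≺ v. Otherwise property 1 or 3 applies.

The query also holds. If q = m, then x⁺ = t has not moved, and otherwise x and y both lie in K. □

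**Theorem 6.5** Algorithm 5.6 solves Mₛ-FEAS(𝒟) and Mₛ-FEAS(ℱ) in polynomial time.

**Proof:** Combine Proposition 3.2 with Lemmas 6.1, 6.3 and 6.4. □

## 7. Maximality of the Tractable Subclasses

Our tool for hardness is that linear constraints can turn a gap in a solution set into a Boolean choice. This idea comes from the work of Bodirsky et al. (2012) on essential convexity. We need a version in which all the choices share one query.

**Definition 7.1 (Gadget)**
A *gadget* is a metric network with a query x q y, the constraints x⁻ = 0 and y⁻ = 1, and a list of starting points called its *coordinates*. Its *range* G is the set of coordinate vectors of models satisfying the query. □

**Lemma 7.2** Mₛ-FEAS(ℐ) is NP-hard if some gadget over ℐ has one of the following properties.

(a) Two rational points P₀, P₁ ∈ G are realised with the same placement of x and y, and (1 − θ)P₀ + θP₁ ∉ G for 1/4 ≤ θ ≤ 3/4.

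(b) The query is x m y, no arc contains y, and the segment between two rational points of G has a subsegment of positive length outside G.

**Proof:** (a) Reduce from 3SAT. For each propositional variable, take a copy of the gadget, with only x and y shared between copies. Constrain its coordinates to equal (1 − θ)P₀ + θP₁, where θ ∈ [0, 1] is the starting point of a new interval. Give the two literals the values θ and 1 − θ, and require the values in each clause to sum to at least 1.

A satisfying assignment gives a model with every θ ∈ {0, 1}. Conversely, in a model of the query every literal value is below 1/4 or above 3/4. Each clause has a value above 3/4, so rounding satisfies the formula.

(b) Here x = [0, 1] and y⁺ is irrelevant, so all of G is realised with one placement. By quantifier elimination for linear arithmetic, G meets the segment in finitely many points and intervals, all with rational ends. Rational points of G sufficiently close to the two ends of a maximal gap of positive length satisfy (a). □

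Write u →ᵣ v for the arc u r v together with the constraint u⁻ < v⁻. Whenever we apply part (b), the query is x m y, so x = [0, 1].

**Lemma 7.3** If ℐ is contained in neither S(≻) nor ℋ, then Mₛ-FEAS(ℐ) is NP-hard.

**Proof:** Choose p ∈ ℐ that intersects $\sigma_<$ but lacks ≺. For given u and z, the constraints u →ₚ w and z⁻ < w⁻ have a solution w iff z⁻ < u⁺. They imply z⁻ < w⁻ ≤ u⁺. Conversely, w can start at u⁺ if m ∈ p, and just before u⁺ otherwise.

Choose r ∈ ℐ − ℋ. By Lemma 2.4, r is not contained in (≻ m˘), and neither is r˘. After taking the converse if necessary, r intersects $\eta_>$ and violates condition 1 or 2 of that lemma. Add u r x, and use the coordinates (u⁻, z⁻). The range is

G = {(α, β) : some interval u has u r [0, 1], u⁻ = α and u⁺ > β}.

Since r intersects $\eta_>$, there is a rational α₁ with (α₁, β) ∈ G for all β.

If condition 1 fails, put J = (−∞, 0). If instead condition 2 fails and r intersects (d f), put J = (0, 1). In both cases G has a rational point with α ∈ J, and all its points with α ∈ J have β < 1. For large B, the segment from this point to (α₁, B) rises above height 1 while α is still in J. So Lemma 7.2(b) applies.

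In the remaining case, r intersects $\sigma_>$ but misses (d f o˘). Then G has rational points with α ≥ 1 and with α ≤ 0, but no point with 0 < α < 1. Lemma 7.2(b) applies again. □

It remains to study the subclasses of S(≻).

**Definition 7.4 (Dragging, Gapped)**
A relation r with λ(r) ≠ ∅ is *dragging* if d˘ ∉ r, and *gapped* if o ∉ r. □

When v starts strictly inside u, a dragging relation forces u⁺ ≤ v⁺, and a gapped relation forces v⁺ ≤ u⁺.

**Lemma 7.5** Let ℐ ⊆ S(≻). Then Mₛ-FEAS(ℐ) is NP-hard unless every r ∈ ℐ satisfies:

- (R1) if r intersects $\sigma_<$ and λ(r) = ∅, then r ⊆ (≺ m);
- (R2) if r is dragging, then r misses $\eta_>$.

**Proof:** If (R1) fails, use x r u with coordinate u⁻. The range contains 2 and a rational number at most 0, but nothing in (0, 1). Apply Lemma 7.2(b).

If (R2) fails, then r contains ≻ or s˘, because r ∈ S(≻). Use the query x d˘ y, the arcs x r u and u r y, and the coordinate u⁻. If 0 < u⁻ < 1, then u⁺ ≥ x⁺ > y⁺. This gives u d˘ y, which r forbids.

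Place x = [0, 1.1] and y = [1, 1.05]. If ≻ ∈ r, then u can be [−0.2, −0.1] or [1.2, 1.3]. If s˘ ∈ r, then u can be [0, 0.5]. In that case u can also be [1, 1.1] if f˘ ∈ r, or [1, 2] if o ∈ r. Apply Lemma 7.2(a). □

**Lemma 7.6** Let ℐ ⊆ S(≻) contain a dragging relation and a gapped relation. Then Mₛ-FEAS(ℐ) is NP-hard unless every r ∈ ℐ satisfies:

- (R3) if r is dragging, then λ(r) = (f˘);
- (R4) r contains both or neither of s and s˘;
- (R5) if λ(r) ≠ ∅ and f˘ ∉ r, then r contains neither ≡ nor ≻.

**Proof:** Suppose first that (R3) or (R4) fails. We construct a constraint u ⇝ v with three properties:

- it implies u⁻ < v⁻;
- it holds whenever u ≺ v;
- if u⁻ < v⁻ < u⁺, it is equivalent to u⁺ ⊲ v⁺, for a fixed ⊲ ∈ {<, ≤}.

If r violates (R3), take u →ᵣ v. Otherwise ℐ contains a relation p with λ(p) = (f˘), and a relation r with s ∈ r and s˘ ∉ r. Take u →ₚ w, w r v and w⁻ = v⁻, with w new. If v starts strictly inside u, then w⁺ = u⁺, which gives the third property. If u ≺ v, then w can be any shorter interval starting with v.

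Let k ∈ ℐ be gapped. Use the query x o y, the coordinates (z₁⁻, z₂⁻), and the constraints

u₁⁻ = u₂⁻ = 0.1,  x ⇝ u₁,  x ⇝ u₂,  u₁ ⇝ z₁,  u₂ →ₖ z₁,  u₂ ⇝ z₂.

Both uᵢ end at or after x⁺ > 1. So if both coordinates are below 1, then

u₁⁺ ≤ z₁⁺ ≤ u₂⁺ ≤ z₂⁺.  (1)

We extend the gadget to make this impossible, while realising P₀ = (0.2, 1.2) and P₁ = (1.2, 0.2) with x = [0, 1.05] and y = [1, 1.1]. Both coordinates are below 1 on the middle half of that segment, so Lemma 7.2(a) will apply. In the models below, u₁ and u₂ end before 1.2. All constraints on the zᵢ starting at 1.2 then hold through ≺.

*Suppose that ⊲ is < or f˘ ∉ k.* Add u₁ →ₖ z₂. This closes (1) into a cycle containing a strict inequality. To realise P₀, take x⁺ < u₁⁺ < z₁⁺ ≤ u₂⁺ < 1.2, with equality or strict inequality as λ(k) permits. The point P₁ is symmetric.

*Suppose that ⊲ is ≤ and f˘ ∈ k.* Add u₁ →ₖ y and x →ₖ z₂. Then (1) gives y⁺ ≤ u₁⁺ ≤ z₂⁺ ≤ x⁺, contrary to the query. To realise P₀, let u₁, z₁ and u₂ end at y⁺. To realise P₁, let u₁ end at y⁺, and let u₂ and z₂ end at x⁺.

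Finally, suppose that (R3) holds throughout ℐ and that r violates (R5). Choose p ∈ ℐ with λ(p) = (f˘). Use the query x m y, the constraints x →ₚ u, x →ₚ v and u r v, and the coordinates (u⁻, v⁻).

The range has no point with 0 < u⁻ < v⁻ < 1, since both intervals would end at 1, giving u f˘ v. It contains (1/4, 5/4). It also contains (1/4, 1/4) if ≡ ∈ r, and (5/4, 1/4) if ≻ ∈ r. Either segment crosses the excluded open region, so Lemma 7.2(b) applies. □

We can now prove the classification.

**Theorem 7.7** Let ℐ ⊆ 𝒜. If ℐ is contained in ℋ, 𝒟 or ℱ, then Mₛ-FEAS(ℐ) is polynomial, and so are entailment and minimal labels for metric networks over ℐ. Otherwise Mₛ-FEAS(ℐ) is NP-complete, and entailment for metric networks over ℐ is coNP-complete.

**Proof:** Tractability follows from Proposition 3.4 and Theorem 6.5. We show that if none of Lemmas 7.3, 7.5 and 7.6 gives hardness, then ℐ lies in one of the three classes.

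By the first two of these lemmas, we may assume that ℐ ⊆ S(≻) and that (R1) and (R2) hold. Relations of the form (F1) and their converses belong to all three classes, so we discard them. By (R1), every remaining relation intersecting $\sigma_<$ has λ(r) ≠ ∅.

If no relation is dragging, then ℐ ⊆ S(d), so ℐ ⊆ 𝒟. If no relation is gapped, then condition 2 of Lemma 2.4 holds, and (R2) gives condition 1. So ℐ ⊆ ℋ.

Otherwise (R3)–(R5) hold. Let r ∈ ℐ. If r is dragging, then λ(r) = (f˘) and r misses $\eta_>$. It therefore misses s, by (R4), and all of $\sigma_>$, since r ∈ S(≻). Thus r has the form (F2). The same argument applies if r˘ is dragging.

If neither is dragging, then r ∈ S(≻) ∩ S(d). Either r has the form (F4), or one of r and r˘ intersects $\sigma_<$ and lacks f˘. By (R5), that one has the form (F3). Hence ℐ ⊆ ℱ. □

By Proposition 5.3, all three classes are maximal unless P = NP. Reversing time gives the classification for Horn DLRs on ending points.

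Theorem 6.5 handles one arc with an arbitrary label, since its basic relations can be tried in turn. This cannot be improved.

**Proposition 7.8** For metric networks over 𝒟, and for metric networks over ℱ, satisfiability with two additional arcs labelled (m) is NP-complete.

**Proof:** Two such arcs, with equations on starting points, fix two intervals a and b completely. The reduction of Lemma 7.2(a) then works with a and b shared between the copies.

For 𝒟, fix a = [0, 1] and b = [1, 2]. Use u₁ (s s˘) u₂ and, for i = 1, 2, the arcs

a (s ≡) uᵢ,  uᵢ (≺ m d˘) b,  uᵢ ≺ zᵢ.

Each uᵢ ends at 1 or after 2, and they do not both end at 1. So (z₁⁻, z₂⁻) can be (1.1, 2.1) or (2.1, 1.1), but one coordinate must exceed 2.

For ℱ, fix a = [0.5, 1] and b = [0, 2]. Use b (≺ f˘) v and a (≺ f˘ d˘ ≡ s s˘) v. If v starts strictly inside b, it ends at 2. So v⁻ can be 0.5 or 1.1, but cannot lie in (0.5, 1]. □

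## 8. Discussion

The results separate three kinds of tractability, assuming P ≠ NP. ORD-Horn tolerates any fixed number of arbitrary arcs, because one can try all their basic relations. With Horn DLRs on starting points, 𝒟 and ℱ tolerate exactly one. The other seventeen maximal tractable algebras tolerate none, even without metric information.

Sequentiality, the relation (≺ ≻), was a main motivation for S(≻). It violates (R1), so no class containing it has tractable deduction with Horn DLRs unless P = NP. The relation (≺ ≻ d d˘) lies in 𝒟 and offers an alternative when activities may be nested but may not partly overlap.

The hardness part of Theorem 7.7 depends on metric constraints, and the purely qualitative classification must be different. For instance, FEAS({(≺ ≻)}) is trivial, since all intervals other than x and y can be placed far apart. Theorem 4.4 settles the qualitative problem for the maximal tractable algebras, and Theorem 6.5 supplies new tractable cases. The complete qualitative classification remains open, as does the one in which H contains only difference constraints.

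## 9. Conclusions

The eight algebras of Drakengren and Jonsson have coNP-complete entailment, as do the other nine maximal tractable algebras besides ORD-Horn. When Horn DLRs on starting points are allowed, deduction is polynomial in the subclasses of ORD-Horn, 𝒟 and ℱ, and coNP-complete in every other subclass of Allen's algebra.
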